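# How block size governs the convergence of semidefinite bounds of positive maximal singular values

Claude

*Autonomous unpublished manuscript*

**Abstract.** Magron, Mai, Ebihara and Waki bound the positive maximal singular value of a matrix by a Pólya-type hierarchy whose multipliers are sums of squares of $s$-nomials. Their error bound does not depend on $s$. We show that the convergence exponent does. With trinomials, the worst-case error at order $k$ is $k^{-5/3}$ up to logarithmic factors. No fixed $s$ reaches the exponent $2$, and the block size needed for the exponent $2-\eta$ is $\Theta(\log(1/\eta))$. The upper bounds come from a sharpening of Pólya's theorem for even forms of any degree. The lower bounds hold for an explicit projection matrix of size $2s$.

## 1. Introduction

Throughout, $\mathbb N=\{0,1,\dots\}$, $\mathbb R_+=[0,\infty)$ and $x^2=(x_1^2,\dots,x_n^2)$. The positive maximal singular value (PMSV) $\sigma_+(M)$ of $M\in\mathbb R^{n\times n}$ is given by
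$$\sigma_+(M)^2=\max\{y^\top M^\top My:\ y\in\mathbb R^n_+,\ \|y\|_2\le1\}.$$
With $y=x^2$, this is the maximum of $f_M=(x^2)^\top M^\top Mx^2$ subject to $g_1:=1-\sum_ix_i^4\ge0$.

An $s$-nomial is a polynomial with at most $s$ terms. Let $\Sigma_s$ be the cone of sums of squares of $s$-nomials. Magron et al. (2022) introduced the upper bounds
$$\rho_{k,s}(M)=\inf\big\{\lambda:\ (1+\|x\|_2^2)^k(\lambda-f_M)=\sigma_1g_1+\sigma_2,\ \ \sigma_1,\sigma_2\in\Sigma_s\big\},\tag{1}$$
where $\sigma_1g_1$ and $\sigma_2$ have degree at most $2(k+3)$. This is a semidefinite program with blocks of size $s$. Its convergence is deduced from the inclusion $\Sigma_1\subset\Sigma_s$, which does not show what larger blocks contribute.

We ask how the convergence exponent depends on $s$. Let $\theta_s$ be the supremum of all $\theta$ such that $\rho_{k,s}(M)-\sigma_+(M)^2=O(k^{-\theta})$ for every square matrix $M$.

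**Contributions.** Let $F_1=F_2=1,F_3=2,\dots$ be the Fibonacci numbers. For $s\ge2$, define
$$\omega_s=\begin{cases}s,&s\le6,\\(4\omega_{s-2}+2)/3,&s\ge7,\end{cases}\qquad\Omega_s=\begin{cases}s,&s\le3,\\F_{2s-1},&s\ge4.\end{cases}$$
We prove that
$$2-\frac1{\omega_s}\ \le\ \theta_s\ \le\ 2-\frac1{\Omega_s}.\tag{2}$$
In particular $\theta_3=5/3$. Both sequences grow exponentially, so $2-\theta_s=e^{-\Theta(s)}$. The left inequality is Corollary 5 and the right one is Theorem 6.

We do not determine $\theta_s$ exactly for $s\ge4$. Our error estimates are asymptotic in $k$, with constants that depend on the dimension. The certificates use the whole cone $\Sigma_s$, as in (1), so only the lower bounds on the error carry over to implementations that keep a subfamily of the blocks.

**Related works.** The hierarchy (1) builds on Dickinson and Povh (2015) and was developed further by Mai et al. (2022). The error bound in Magron et al. (2022) and Mai et al. (2022) is $O(k^{-1/c})$, with $c$ independent of $s$. For Pólya's theorem, which is the case $s=1$, the rate is $O(1/k)$; see Powers and Reznick (2001) and Bomze and de Klerk (2002). Sums of binomial and $s$-nomial squares with multipliers are studied by Ahmadi and Majumdar (2019) and Gouveia et al. (2022). We know of no published rate better than $O(1/k)$ for fixed $s$.

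When the blocks may grow with $k$, Fang and Fawzi (2021) obtain $O(k^{-2})$ on the sphere, and Blomenhofer et al. (2026) announce $O(k^{-4})$. By (2), bounded blocks come arbitrarily close to the first exponent but never reach it.

Several steps below adapt classical ideas. Lemma 2 is a local version of the matrix Pólya argument of Scherer and Hol (2006). Lemma 4 is in the spirit of the decomposition of nonnegative functions by Fefferman and Phong (1978). Lemma 7 is an elementary inequality of Turán type. The lattice obstruction in Section 4 resembles that of Motzkin and Wasow (1953) for positive difference schemes.

## 2. Sharpening Pólya's representation

A form is *even* if it is a polynomial in $x^2$. The following representation theorem is the source of all our upper bounds.

**Theorem 1.** *Let $s,N\ge2$ and $D\ge1$. There is $k_0=k_0(s,N,D)$ with the following property. If $f$ is a nonnegative even form of degree $2D$ in $N$ variables, with coefficients in $[-1,1]$, then for all $k\ge k_0$,*
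$$\|x\|_2^{2k}\big(f+\varepsilon_k\|x\|_2^{2D}\big)\in\Sigma_s,\qquad\varepsilon_k:=k^{-2+1/\omega_s}(\log k)^{16}.$$

The proof localizes the problem, writes $f$ locally in terms of squares of affine functions, and replaces each affine function by an $s$-nomial.

In this section, $C,c>0$ and all implied constants depend only on $s,N,D$ and may change from line to line. The integer $k$ is large, and
$$T=\log k,\qquad d=k^{1/(2\omega_s)}.$$
Write $f(x)=p(x^2)$ and $S=y_1+\dots+y_N$. Let $\mathcal C$ be the cone of forms $F(y)$ with $F(x^2)\in\Sigma_s$. It contains the forms with nonnegative coefficients and is stable under multiplication by them. After halving $k$, it suffices to prove
$$S^{2k}\big(p+2T^{15}d^2k^{-2}S^D\big)\in\mathcal C.\tag{3}$$

### 2.1 Localization

We expand $S^k=\sum_\beta\binom k\beta y^\beta$ and treat one term at a time. Fix $\beta\in\mathbb N^N$ with sum $k$. Put $b_i=\beta_i+1$, and relabel so that $b_N$ is largest. Define
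$$\xi_i=\frac{y_i/b_i}{y_N/b_N}\quad(i<N),\qquad I=\{i<N:b_i\ge T^6\},\qquad I'=\{i<N:b_i<T^6\},$$
$$W=\{\xi\in\mathbb C^{N-1}:|\xi_i-1|\le20T^2/\sqrt{b_i}\ \text{ for all }i<N\}.$$
We extend each exponent $\gamma\in\mathbb Z^{N-1}$ by $\gamma_N=-\sum_{i<N}\gamma_i$, so that $\xi^\gamma=\prod_{i\le N}(y_i/b_i)^{\gamma_i}$.

A real Laurent polynomial $G=\sum g_\gamma\xi^\gamma$ is *admissible* if $\sum|g_\gamma|\le k^C$ and its exponents satisfy
$$|\gamma_i|\le C\sqrt{b_i}\quad(i\in I),\qquad0\le\gamma_i\le C\quad(i\in I').$$
Then also $|\gamma_N|\le C\sqrt{b_N}$ and $\beta+\gamma\in\mathbb N^N$. Sums and products of boundedly many admissible polynomials are admissible.

An admissible $G$ is *certified* if $\binom k\beta y^\beta S^kG$ is the sum of an element of $\mathcal C$ and a form whose coefficients are, in absolute value, at most $k^Ce^{-T^2/8}$ times those of $S^{2k}$. This property is preserved by bounded sums and by scalar factors in $[0,k^C]$.

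**Lemma 2.** *Let $G_0,G_1,G_2,q$ be admissible, where $q$ has at most $s-1$ nonconstant terms. Suppose that for some $1\le E\le k^C$, uniformly on $W$,*
$$G_2=1+o(1),\qquad G_1=o(\sqrt E),\qquad G_0=E(1+o(1)).$$
*Then $G_2q^2+2G_1q+G_0$ is certified, and so is its product with any $\xi_i$, $i\in I'$.*

*Proof.* For admissible $G$, write $S^kG=\sum_\alpha[G]_\alpha y^\alpha$, where $\alpha\in\mathbb Z^N$ has sum $k$. Call $\alpha$ *near* if $\alpha\in\mathbb N^N$ and $|\sqrt{\alpha_i+1}-\sqrt{b_i}|\le T$ for all $i$. We must examine
$$\binom k\beta\sum_\alpha y^{\alpha+\beta}\big([G_2]_\alpha q^2+2[G_1]_\alpha q+[G_0]_\alpha\big).\tag{4}$$

*Near terms.* Put $\widehat G(\alpha)=[G]_\alpha/\binom k\alpha$ and $r_i=\alpha_i+1$. Since $G$ is homogeneous of degree $0$ in $y$, the number $\widehat G(\alpha)$ is $\alpha!$ times the coefficient of $y^\alpha$ in $e^SG$. By Cauchy's formula,
$$\widehat G(\alpha)=\int_{[-\pi,\pi]^N}G\,\prod_i\frac{\alpha_i!\,e^{y_i}}{2\pi y_i^{\alpha_i}}\,d\vartheta,\qquad y_i=r_ie^{\mathrm i\vartheta_i}.$$
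By Stirling's formula, the $i$-th factor has modulus at most $C\sqrt{r_i}\,e^{-cr_i\vartheta_i^2}$.

If $|\vartheta_i|\le T/\sqrt{r_i}$ for all $i$, then $|y_i-b_i|\le5T^2\sqrt{b_i}$, so $\xi\in W$. The rest of the torus has mass at most $Ce^{-cT^2}$. On the whole torus $|G|\le k^C$, because $|\log(r_i/b_i)|\le CT/\sqrt{b_i}$ for $i\in I\cup\{N\}$. Hence
$$|\widehat G(\alpha)|\le C\sup_W|G|+1/k.$$

Apply this to $G_2-1$, $G_1$ and $G_0-E$, noting that $\widehat1=1$. It follows that $\widehat G_2t^2+2\widehat G_1t+\widehat G_0$ is a positive quadratic in $t$ with positive leading coefficient. So a near term of (4) equals $y^{\alpha+\beta}(a(q+a')^2+a'')$ with $a,a''\ge0$. This lies in $\mathcal C$, since $q+a'$ has at most $s$ terms and their exponents satisfy $\beta+2\gamma\in\mathbb N^N$.

*Other terms.* Their sum is a linear combination, with total absolute weight at most $k^C$, of monomials
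$$\binom k\beta\binom k{\alpha'}y^{\alpha'+\beta}\xi^\gamma.$$
Here $\alpha'\in\mathbb N^N$, the exponent $\gamma$ is admissible, and $\alpha'+\gamma'$ is not near for some admissible exponent $\gamma'$. Put $\beta'=\beta+\gamma$. Then
$$\binom k\beta b^{-\gamma}\Big/\binom k{\beta'}=\prod_i\frac{(\beta_i+\gamma_i)!}{\beta_i!\,b_i^{\gamma_i}}\le\prod_ie^{2\gamma_i^2/b_i}\le C.$$

Moreover $|\sqrt{\alpha_i'}-\sqrt{\beta_i'}|\ge T/2$ for some $i$. Otherwise, adding $\gamma$ and $\gamma'$ would change each $\sqrt{\beta_i}$ and $\sqrt{\alpha'_i}$ by $O(1)$, and $\alpha'+\gamma'$ would be near.

The ratio $\binom k{\alpha'}\binom k{\beta'}/\binom{2k}{\alpha'+\beta'}$ is the probability that a random half of $2k$ balls with colour counts $\alpha'+\beta'$ has colour counts $\alpha'$. By Hoeffding (1963), the number of balls from a given set of $m$ that fall in this half deviates from $m/2$ by at least $t$ with probability at most $2e^{-2t^2/m}$. The ratio is therefore at most
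$$2\exp\Big(-\frac{(\alpha_i'-\beta_i')^2}{2(\alpha_i'+\beta_i')}\Big)\le2e^{-T^2/8}.$$
This proves the first assertion. Both parts of the argument are unchanged when (4) is multiplied by the monomial $\xi_i$. ∎

Taking $q=0$ shows that every admissible polynomial equal to $1+o(1)$ on $W$ is certified.

### 2.2 Replacing affine functions by $s$-nomials

**Lemma 3.** *Let $h=h_0+\sum_{i\in I}v_i(\xi_i-1)$ be real, with $|h_0|\le k^C$ and $|v_i|\le b_i$. Then $h=Uq+R$, where $U,q,R$ are admissible, $q$ has at most $s-1$ nonconstant terms, and on $W$*
$$U=1+O(1/T),\qquad R=O(T^6d).$$

*Proof.* All estimates are on $W$. We have $h-h_0=O(T^2\sqrt k)$. If $|h_0|>T^3\sqrt k$, take $q=h_0$, $U=h/h_0$ and $R=0$. So assume $|h_0|\le T^3\sqrt k$.

For $i\in I$ put $z_i=\log\xi_i$, and let $\|u\|=\max_{i\in I}|u_i|/\sqrt{b_i}$. Then
$$h=h_0+v\cdot z+O(T^4),\qquad|u\cdot z|\le CT^2\|u\|.$$

Define $s=s_1>\dots>s_r=2$ by $s_j=s_{j-1}-m_j$, where $m_j=1$ if $s_{j-1}\le6$ and $m_j=2$ otherwise. Put $A_0=k+1$ and $A_j=T^4d^{\omega_{s_j}}$ for $j\ge1$. Then $A_1=T^4\sqrt k$ and $A_r=T^4d^2$. The recurrence for $\omega_s$ gives
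$$A_{j-1}^{(m_j+1)/2}\le d\,A_j^{m_j}\qquad(2\le j\le r).\tag{5}$$

We expand $v$ in the mixed radix $A_1,\dots,A_r$. Let $v^0=v$. Let $u^j\in\mathbb Z^I$ be $v^{j-1}/A_j$ rounded towards zero, and let $v^j=v^{j-1}-A_ju^j$. Since $|v_i^j|\le\min(b_i,A_j)$,
$$\|v^j\|\le\sqrt{A_j},\qquad\|u^j\|\le\sqrt{A_{j-1}}/A_j.$$
Thus $\|u^1\|\le2T^{-4}$ and $v^r\cdot z=O(T^4d)$. For $j\ge2$, (5) gives $A_j\|u^j\|^{m_j+1}\le d$, and hence $\|u^j\|\le d^{-1/3}$.

Let $\varphi_1(t)=e^t-1$ and $\varphi_2(t)=\sinh t$, so that $\varphi_m(t)=t+O(|t|^{m+1})$ near $0$. Then
$$G=\sum_{j=2}^rA_j\,\varphi_{m_j}(u^j\cdot z)$$
is a Laurent polynomial in $\xi$ with at most $\sum_jm_j=s-2$ nonconstant terms. The estimates above give
$$h=h_0+A_1u^1\cdot z+G+O(T^6d),\qquad G=O(T^2\sqrt{A_1}).$$

Now set
$$q_0=e^{h_0/A_1}\xi^{u^1}(1+G/A_1)-1,\qquad q=A_1q_0,\qquad U=\sum_{j=0}^{\lfloor T\rfloor}\frac{(-q_0)^j}{j+1}.$$
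The polynomial $q$ has at most $s-1$ nonconstant terms. We have $q_0=O(1/T)$, so $U=1+O(1/T)$ and
$$Uq=A_1\log(1+q_0)+O(1)=h_0+A_1u^1\cdot z+G+O(T^4).$$
Hence $R=h-Uq$ is $O(T^6d)$.

Finally, the coefficients of $q_0$ have absolute sum $O(1)$, and its exponents have norm $O(T^{-4})$. Therefore $U$ is admissible, and so are $q$ and $R$. ∎

### 2.3 Local decomposition and proof of Theorem 1

**Lemma 4.** *Let $P(\zeta)$ have degree at most $3$ and be nonnegative on the unit ball of $\mathbb R^I$. Let $0<r\le1/2$. There are $\mu\in[0,P(0)]$ and $\zeta^0$ with $\|\zeta^0\|_2\le r$ such that*
$$P=\mu\Big(1-\frac{\zeta\cdot\zeta}{r^2}\Big)+\sum_{l=1}^JV_lw_l^2,\qquad J=2|I|^2.$$
*Here $w_l$ and $V_l-1$ are linear forms in $\zeta-\zeta^0$, the latter with coefficients $O(1)$. Moreover, $\sum_lw_l^2$ is the quadratic Taylor term of $P+\mu\,\zeta\cdot\zeta/r^2$ at $\zeta^0$.*

*Proof.* The case $I=\emptyset$ is trivial. Otherwise, take $\mu$ maximal such that $\widetilde P=P-\mu(1-\zeta\cdot\zeta/r^2)$ is nonnegative on the ball of radius $r$. Then $\widetilde P$ is nonnegative on the unit ball and vanishes at some $\zeta^0$ with $\|\zeta^0\|_2\le r$.

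With $\delta=\zeta-\zeta^0$, we get $\widetilde P=H(\delta)+\Theta(\delta)$ for a quadratic form $H$ and a cubic form $\Theta$. Comparing $\pm\delta$ shows that $|\Theta|\le H$ for $\|\delta\|_2\le1/2$.

Choose orthonormal coordinates with $H=\sum h_i\delta_i^2$ and $h_1\ge h_2\ge\dots\ge0$. Fix $i\le j\le l$ and $t>h_l$. On the box $|\delta_m|\le c\sqrt{t/\max(h_m,t)}$ we have $|\Theta|\le Ct$. So the coefficient of $\delta_i\delta_j\delta_l$ in $\Theta$ has modulus at most $C\sqrt{\max(h_i,t)\max(h_j,t)}$. Letting $t\downarrow h_l$ gives the bound $C\sqrt{h_ih_j}$.

With $a_i=\sqrt{h_i}\,\delta_i$, it follows that $\Theta=\sum_{i,j}L_{ij}a_ia_j$ for linear forms $L_{ij}(\delta)$ with bounded coefficients. The lemma follows from
$$H+\Theta=\sum_{i,j,\pm}\big(1\pm|I|L_{ij}\big)\frac{(a_i\pm a_j)^2}{4|I|}.\qquad∎$$

*Proof of Theorem 1.* Put $\eta_i=b_i\xi_i$ and
$$P(\eta)=k^2p(y)/y_N^D=k^2p(\eta/b_N,1).$$
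This polynomial is nonnegative for $\eta\ge0$. Its derivatives of order $m$ are $O(k^{2-m})$ for complex $\eta=O(k)$. We claim that $P+T^{15}d^2$ is certified.

*Step 1: removing the coordinates in $I'$.* Let $P_0(\eta_I)$ be obtained from $P$ by setting these coordinates to $0$. For $i\in I'$, let $P_i(\eta_I)$ be obtained by setting $\eta_i=T^7$ and the other coordinates in $I'$ to $0$. Put $\chi_i=\eta_i/T^7$ and $\chi_0=1-\sum_{i\in I'}\chi_i$. On $W$ we have $\chi_i=O(1/T)$ for $i\in I'$, and Taylor's formula gives
$$P=\sum_{i\in I'\cup\{0\}}\chi_iP_i+O(T^{14}).$$

*Step 2: reduction to cubics.* For $j\in I$ put $\zeta_j=(\eta_j-b_j)/(T^3\sqrt{b_j})$. Then $\zeta=O(1/T)$ on $W$, and $\eta_I\ge0$ on the real unit ball in $\zeta$. The cubic Taylor polynomial $\bar P_i$ of $P_i$ at $\zeta=0$ differs from $P_i$ by $O(T^{12})$ on the complex unit ball. So Lemma 4 applies to $\bar P_i+T^{13}$. We use it with $r=T^{-1/2}$, which gives $V_l=1+o(1)$ on $W$.

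*Step 3: certifying the squares.* The Hessian of $\bar P_i$ with respect to $\eta$ is $O(1)$ at $\zeta^0$. Hence the coefficient of $\zeta_j$ in $w_l$ has modulus at most $CT^3\sqrt{b_j}+\sqrt{\mu T}$. Splitting the coefficients accordingly writes $w_l$ as a bounded multiple of a function $h$ as in Lemma 3, plus a linear form in $\zeta$ that is $O(\sqrt{\mu/T})$ on $W$. By Lemma 3,
$$w_l=Uq+R,\qquad R=o(\sqrt E)\ \text{ on }W,\qquad E:=T^{13}d^2+\mu T^{-1/2}.$$
Lemma 2 now shows that
$$\chi_i(V_lw_l^2+E)=\chi_i\big(V_lU^2q^2+2V_lURq+V_lR^2+E\big)$$
is certified. For $i=0$ we absorb $\chi_0=1+o(1)$ into $G_0,G_1,G_2$. For $i\in I'$, $\chi_i$ is a positive multiple of $\xi_i$.

*Step 4: summation.* With $K=T^{13}+JT^{13}d^2$,
$$\bar P_i+K=\sum_l(V_lw_l^2+E)+\mu\big(1-T\,\zeta\cdot\zeta-JT^{-1/2}\big).$$
The last bracket is $1+o(1)$ on $W$, so $\chi_i(\bar P_i+K)$ is certified. Also,
$$P+T^{15}d^2-\sum_i\chi_i(\bar P_i+K)=T^{15}d^2(1+o(1))\quad\text{on }W,$$
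so this difference is certified too. The claim follows.

Multiply the resulting certificate by $y_N^D/k^2$, use that $S^D-y_N^D$ has nonnegative coefficients, and sum over $\beta$. Then $S^{2k}(p+T^{15}d^2k^{-2}S^D)$ lies in $\mathcal C$, up to a form whose coefficients are at most $k^Ce^{-T^2/8}$ times those of $S^{2k+D}$ in absolute value. This factor is smaller than $k^{-2}$, which proves (3). ∎

## 3. Convergence of the tractable semidefinite relaxations

Theorem 1 applies to (1) with an explicit multiplier $\sigma_1$. Below, $\|M\|$ is the spectral norm.

**Corollary 5.** *Let $s\ge2$ and $M\in\mathbb R^{n\times n}$. For all $k\ge k_0(s,n+1,2)$,*
$$0\le\rho_{k,s}(M)-\sigma_+(M)^2\le4(n+1)\|M\|^2\,k^{-2+1/\omega_s}(\log k)^{16}.$$

*Proof.* The left inequality holds because $\sigma_1$ and $\sigma_2$ are nonnegative. Put $N=n+1$ and
$$f=\sigma_+(M)^2\sum_{i=1}^nx_i^4-f_M,$$
viewed as a form in $(x_0,x)$. It is even and nonnegative, with coefficients at most $2\|M\|^2$ in absolute value. By Theorem 1,
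$$(x_0^2+\|x\|_2^2)^k\big(f+\varepsilon(x_0^2+\|x\|_2^2)^2\big)\in\Sigma_s\tag{6}$$
for $\varepsilon=2\|M\|^2\varepsilon_k$. We also have
$$N\sum_{i=0}^nx_i^4-\Big(\sum_{i=0}^nx_i^2\Big)^2=\sum_{i<j}(x_i^2-x_j^2)^2\in\Sigma_2.$$
Setting $x_0=1$, we conclude that $\Sigma_s$ contains
$$\sigma_2=(1+\|x\|_2^2)^k\Big(f+N\varepsilon\Big(1+\sum_{i=1}^nx_i^4\Big)\Big).$$
Together with $\sigma_1=(\sigma_+(M)^2+N\varepsilon)(1+\|x\|_2^2)^k$, this makes $\lambda=\sigma_+(M)^2+2N\varepsilon$ feasible in (1). ∎

## 4. Hard instances

Let
$$w=(1,-1,\dots,1,-1)^\top/\sqrt{2s}\in\mathbb R^{2s},\qquad M_s=I_{2s}-ww^\top.$$
This projection fixes the all-ones vector, so $\sigma_+(M_s)=1$. With $\ell=w^\top x^2$ we have $1-f_{M_s}=g_1+\ell^2$. Blocks of size $2s$ are therefore exact at order $0$. Blocks of size $s$ leave a polynomial error.

**Theorem 6.** *For every $s\ge2$ there is $C$ such that, for all large $k$,*
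$$\rho_{k,s}(M_s)-1\ge k^{-2+1/\Omega_s}(\log k)^{-C}.$$

The proof of Corollary 5 works for any $\varepsilon\ge0$ satisfying (6). So the same lower bound limits Theorem 1, already for quartics in $2s+1$ variables. In particular, its exponent is optimal for $s\le3$.

We examine a certificate near a maximizer whose coordinates have $s$ different orders of magnitude. From now on, constants depend only on $s$, and again $T=\log k$. Put
$$(\kappa_1,\kappa_2,\kappa_3)=(1,\tfrac12,\tfrac13)\ \text{ if }s=3,\qquad\kappa_i=F_{2(s-i)+1}/F_{2s-1}\ \text{ otherwise}.$$
Thus $\kappa_2\le1/2$ and $\kappa_s=1/\Omega_s$. Let $b_i=k^{\kappa_i}T^{-4s-2}$ for $2\le i\le s$, and define $b_1\in[k/2,k]$ by $2\sum_ib_i^2=k^2$. For $u\in\mathbb Z^s$ put
$$\|u\|=\max_i\frac{|u_i|}{\sqrt{b_i}},\qquad\tau(u)=\Big(\frac{u_i-u_1b_i/b_1}{\sqrt{b_i}}\Big)_{2\le i\le s}.$$
Note that $|\tau_i(u)|\le2\|u\|$.

### 4.1 Two lemmas on sparse sums

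**Lemma 7.** *Let $F(t)=\sum_{l=1}^sc_le^{\gamma_l\cdot t}$ be real on $\mathbb R^m$, with $m\le s$ and $\|\gamma_l\|_\infty\le B$. Let $t_0$ be within distance $O(1/B)$ of an axis-parallel cube of side $1/B$. For $|\alpha|\le2$, the number $|\partial^\alpha F(t_0)|^2$ is at most $CB^{2|\alpha|}$ times the mean of $F^2$ on the cube.*

*Proof.* Rescale to $B=1$ and treat one variable at a time. In one variable, $F$ solves $\prod_l(\partial-\gamma_l)F=0$. Solutions depend continuously on $\gamma\in[-1,1]^s$ and on their initial data. A nonzero solution has positive $L^2$ norm on every interval. Compactness gives the bound. ∎

Summing squares extends the lemma to vectors of such functions, with the Euclidean norm $|\cdot|$ and the same constant.

**Lemma 8.** *Let $\mathcal U\subset\mathbb Z^s$ have at most $s$ points, all with $\|u\|\le T^2$. There is a polynomial $\Pi$ of degree at most $2$, with coefficients of modulus at most $T^Ck/\sqrt{b_s}$, such that $\Pi(\tau(u))=u_1$ on $\mathcal U$.*

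*Proof.* Call $\nu\in\mathbb R^s\setminus\{0\}$ *dominant* if $\nu\cdot u$ is constant on $\mathcal U$ and $\sum_{i\ne m}|\nu_i|b_i\le\frac12|\nu_m|b_m$ for some $m$. Then $|\nu\cdot b|\ge\frac12\max_i|\nu_i|b_i$. Solving
$$\nu\cdot u=\frac{\nu\cdot b}{b_1}\,u_1+\sum_{i\ge2}\nu_i\sqrt{b_i}\,\tau_i(u)$$
for $u_1$ gives an affine $\Pi$ whose linear coefficients have modulus at most $2k/\sqrt{b_s}$. Evaluation at one point of $\mathcal U$ bounds its constant term. So a dominant vector suffices.

*The case $s\ne3$.* Form the matrix whose rows are the differences between one point of $\mathcal U$ and the others. It has $s$ columns and fewer rows. Let $m$ be maximal such that columns $m,\dots,s$ are linearly dependent. Cramer's rule gives an integer relation $\nu$ among these columns, with $\nu_m\ne0$ and
$$|\nu_i|\le CT^{2s}\prod_{j\ge m,\ j\ne i}\sqrt{b_j}.$$
If $m=s$, then $\nu$ is dominant. If $m<s$, the identity $F_{2r+1}=2F_{2r-1}+F_{2r-3}+\dots+F_1$ gives
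$$b_{m+1}^2b_{m+2}\cdots b_s\le2T^{-4s-2}b_m.$$
Hence $|\nu_i|b_i=O(b_m/T)$ for $i>m$, and $\nu$ is again dominant.

*The case $s=3$.* We may assume $|\mathcal U|=3$. Our choice of $b$ gives
$$T^2b_2=o(\sqrt k),\qquad b_3^{3/2}=o(b_2).\tag{7}$$
Any difference $u$ of two points of $\mathcal U$ has $|u_1|\le2T^2\sqrt k$, so $u_1b_i/b_1=o(1)$ for $i=2,3$. Treating $u_i=0$ and $u_i\ne0$ separately, we obtain
$$|u_i|\le2\sqrt{b_i}\,|\tau(u)|\quad(i=2,3),\qquad|u_1|\le Ck\,|\tau(u)|/\sqrt{b_2}.\tag{8}$$
In particular, $\tau$ is injective on $\mathcal U$.

Write the points as $u^0,\ u^0+u,\ u^0+u'$, where the first two have the closest images under $\tau$. Put $A=\tau(u)$, $A'=\tau(u')$, $\delta=|A|$ and $\Delta=|A'|$. Then $\delta\le\Delta$ and $|A'-A|\ge\Delta/2$. The quadratic
$$X\mapsto u_1\frac{X\cdot A}{\delta^2}+\Big(u_1'-u_1\frac{A'\cdot A}{\delta^2}\Big)\frac{X\cdot A'}{\Delta^2}\,\frac{(X-A)\cdot(A'-A)}{|A'-A|^2}$$
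takes the values $0,u_1,u_1'$ at $0,A,A'$. Its coefficients have modulus at most $T^C\Gamma/\Delta$, where
$$\Gamma=\max(|u_1|/\delta,\ |u_1'|/\Delta).$$
After translating by $\tau(u^0)$ and adding $u^0_1$, it proves the lemma whenever $\Gamma/\Delta\le Ck/\sqrt{b_3}$. This inequality holds in two situations.

1. If $\Delta\ge\sqrt{b_3/b_2}$, it follows from $\Gamma\le Ck/\sqrt{b_2}$, which is part of (8).
2. If $u_3\ne0$, then $\Delta\ge\delta\ge1/(2\sqrt{b_3})$ by (8). So $\Gamma/\Delta\le CT^2\sqrt k\,b_3\le k/\sqrt{b_3}$ by (7).

In the remaining situation $u_3=0$, and (8) gives $|u_2|,|u_2'|\le2\sqrt{b_3}$. We then find a dominant vector.

- If $u_3'=0$, take $\nu=(0,0,1)$.
- If $u_3'\ne0$ and $u_2=0$, take $\nu=(0,u_3',-u_2')$. Here $|\nu_3|b_3\le2b_3^{3/2}=o(b_2)$.
- If $u_2u_3'\ne0$, take $\nu=(u_2u_3',\,-u_1u_3',\,u_1u_2'-u_2u_1')$. Here $|\nu_1|b_1\ge|u_3'|k/2$. By (7), $|\nu_2|b_2=o(|u_3'|k)$ and $|\nu_3|b_3\le8T^2\sqrt k\,b_3^{3/2}=o(k)$. ∎

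### 4.2 Proof of Theorem 6

Let $\lambda=1+\varepsilon$ be feasible in (1). We may assume $0\le\varepsilon\le k^{-1}T^{-12}$. Write $\sigma_2=\sum_jq_j^2$, where the $q_j$ are $s$-nomials of degree at most $k+3$.

Put $a_i=b_i/k$ and $|z|_b^2=\sum_ib_iz_i^2$ for $z\in\mathbb R^s$. Consider the points $x(t,z)$ given by
$$x_{2i-1}=\sqrt{a_i}\,e^{-t+z_i},\qquad x_{2i}=\sqrt{a_i}\,e^{-t-z_i}.$$
At these points
$$\ell=\sqrt{2/s}\;e^{-2t}\sum_ia_i\sinh2z_i,\qquad g_1=1-e^{-4(t-\psi(z))},$$
where $\psi(z)=\frac14\log\big(2\sum_ia_i^2\cosh4z_i\big)$. The function $\psi$ is $1$-Lipschitz for the maximum norm. For $\|z\|_\infty\le1$,
$$0\le\psi(z)\le C\sum_ia_i^2z_i^2\le C|z|_b^2/k.$$

Let $\mathbf Q(t,z)$ be the vector with entries $q_j(x(t,z))/(1+\|x(0,0)\|_2^2)^{k/2}$. After merging terms, each entry is a sum of at most $s$ terms $c_{j\mu u}e^{-\mu t+u\cdot z}$. Their frequencies $(\mu,u)\in\mathbb Z^{s+1}$ are distinct and have entries of modulus at most $k+3$. Since $\sigma_1\ge0$, the identity in (1) gives
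$$|\mathbf Q(t,z)|^2\le e^{C|z|_b^2}\big(\varepsilon+4(t-\psi(z))+\ell^2\big)\qquad(t\ge\psi(z),\ \|z\|_\infty\le1).\tag{9}$$
Where $g_1=0$, it also gives
$$|\mathbf Q(\psi(z),z)|\ge c\,|\ell|\qquad(|z|_b\le1).\tag{10}$$

*Step 1: discarding large frequencies.* Shifting one coordinate of $(t,z)$ by $1/k$ multiplies each term by a bounded factor. For two terms whose frequencies differ in that coordinate, these factors differ by at least $c/k$. Thus at most $s-1$ difference operators isolate any one term of an entry, with coefficients $O(k^{s-1})$.

Apply them at $(\psi(z)+s/k,z)$, where $\|z\|_\infty\le1/2$. The shifted points lie in a grid of $O(1)$ points at which (9) holds. Since $\mu(\psi(z)+s/k)\le C+C|z|_b^2$, we obtain
$$\sum_{j,\mu,u}c_{j\mu u}^2\,e^{2u\cdot z}\le k^Ce^{C|z|_b^2}.$$
Taking $z=\pm T\mathbf e_i/\sqrt{b_i}$, where $\mathbf e_i$ is the $i$-th unit vector, yields $\sum c_{j\mu u}^2e^{2T\|u\|}\le e^{CT^2}$.

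Let $\mathbf P$ be obtained from $\mathbf Q$ by deleting all terms with $\|u\|>T^2$. Let $\mathcal D$ be the region $|z|_b\le s$, $0\le t\le C_1/k$, with $C_1$ chosen so that $\psi(z)+1/k\le C_1/k$ there. On $\mathcal D$, each term has modulus at most $C|c_{j\mu u}|e^{C\|u\|}$. Hence
$$|\mathbf P-\mathbf Q|\le k^{-10}\quad\text{on }\mathcal D.$$

By (9), $|\mathbf P|\le Ck^{-1/2}$ for $|z|_b\le s$ and $\psi(z)\le t\le\psi(z)+1/k$. Lemma 7 in the variable $t$ extends this bound to $\mathcal D$ and gives the first estimate below. Lemma 7 in the variable $z_1$ then gives the second:
$$|\partial_t\mathbf P|\le C\sqrt k\ \ \text{on }\mathcal D,\qquad|\partial_{z_1}^2\mathbf P(0,z)|\le CT^4\sqrt k\ \ \text{for }|z|_b\le1.\tag{11}$$

*Step 2: the transversal derivative is large.* Take $z=h\mathbf e_1$ with $h=k^{-1/2}T^{-5}$. By (10), $|\mathbf P(\psi(z),z)|\ge ch$. By (9), $|\mathbf P(0,0)|=o(h)$. Since $\psi(z)=O(h^2)$, Taylor's formula and (11) give
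$$\mathbf P(\psi(z),z)=h\,\partial_{z_1}\mathbf P(0,0)+o(h).$$
Therefore
$$|\partial_{z_1}\mathbf P(0,0)|\ge c.\tag{12}$$

*Step 3: the tangential derivatives are small.* For $\zeta=(\zeta_2,\dots,\zeta_s)\in[0,1]^{s-1}$ put
$$z(\zeta)=\sum_{i\ge2}\frac{\zeta_i}{\sqrt{b_i}}\Big(\mathbf e_i-\frac{b_i}{b_1}\mathbf e_1\Big),\qquad\mathbf F(\zeta)=\mathbf P(0,z(\zeta)).$$
Then $u\cdot z(\zeta)=\tau(u)\cdot\zeta$. At $z=z(\zeta)$ we have $\sum_ia_iz_i=0$, so $\ell=O(1/k)$. Also $\psi(z)\le Cb_2/k^2\le Ck^{-3/2}$. By (9) at $t=\psi(z)$ and by (11),
$$|\mathbf F(\zeta)|\le C(\sqrt\varepsilon+1/k).$$
Lemma 7 with $B=2T^2$ gives
$$|\partial^\alpha\mathbf F(0)|\le CT^4(\sqrt\varepsilon+1/k)\qquad(|\alpha|\le2).\tag{13}$$

*Step 4: conclusion.* Apply Lemma 8 to the frequencies $u$ of the $j$-th entry of $\mathbf P$, and call the resulting polynomial $\Pi_j$. Summing over the terms of that entry,
$$\partial_{z_1}\mathbf P_j(0,0)=\sum_{\mu,u}c_{j\mu u}\,u_1=\sum_{\mu,u}c_{j\mu u}\,\Pi_j(\tau(u))=\big(\Pi_j(\partial)\mathbf F_j\big)(0).$$
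Taking Euclidean norms over $j$ and using (12) and (13), we get
$$c\le T^C\frac{k}{\sqrt{b_s}}\Big(\sqrt\varepsilon+\frac1k\Big).$$
Since $b_s=k^{1/\Omega_s}T^{-4s-2}$, it follows that $\varepsilon\ge k^{-2+1/\Omega_s}T^{-C}$. ∎

Corollary 5 and Theorem 6 together prove (2). Table 1 lists the first values.

**Table 1.** Bounds on the convergence exponent $\theta_s$.

| $s$ | 2 | 3 | 4 | 5 | 6 | $s\to\infty$ |
|---|---|---|---|---|---|---|
| lower bound | $3/2$ | $5/3$ | $7/4$ | $9/5$ | $11/6$ | $2-\Theta\big((\sqrt3/2)^s\big)$ |
| upper bound | $3/2$ | $5/3$ | $25/13$ | $67/34$ | $177/89$ | $2-\Theta\big(((3-\sqrt5)/2)^s\big)$ |

## References

- Ahmadi, A.A. and Majumdar, A. (2019). DSOS and SDSOS optimization: more tractable alternatives to sum of squares and semidefinite optimization. *SIAM J. Appl. Algebra Geom.*, 3.
- Blomenhofer, A.T., Gribling, S., Henrion, D., Korda, M., Kumar, P., Magron, V., Slot, L., Vargas, L.F. and Vera, J. (2026). Optimal degree bounds for sum-of-squares representations. arXiv:2610.24638.
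- Bomze, I.M. and de Klerk, E. (2002). Solving standard quadratic optimization problems via linear, semidefinite and copositive programming. *J. Global Optim.*, 24.
- Dickinson, P.J.C. and Povh, J. (2015). On an extension of Pólya's Positivstellensatz. *J. Global Optim.*, 61.
- Fang, K. and Fawzi, H. (2021). The sum-of-squares hierarchy on the sphere and applications in quantum information theory. *Math. Program.*, 190.
- Fefferman, C. and Phong, D.H. (1978). On positivity of pseudo-differential operators. *Proc. Natl. Acad. Sci. USA*, 75.
- Gouveia, J., Kovačec, A. and Saee, M. (2022). On sums of squares of $k$-nomials. *J. Pure Appl. Algebra*, 226. arXiv:1912.01371.
- Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.*, 58.
- Magron, V., Mai, N.H.A., Ebihara, Y. and Waki, H. (2022). Tractable semidefinite bounds of positive maximal singular values. arXiv preprint.
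- Mai, N.H.A., Magron, V., Lasserre, J.-B. and Toh, K.-C. (2022). Tractable hierarchies of convex relaxations for polynomial optimization on the nonnegative orthant. arXiv:2209.06175.
- Motzkin, T.S. and Wasow, W. (1953). On the approximation of linear elliptic differential equations by difference equations with positive coefficients. *J. Math. and Physics*, 31.
- Powers, V. and Reznick, B. (2001). A new bound for Pólya's theorem with applications to polynomials positive on polyhedra. *J. Pure Appl. Algebra*, 164.
- Scherer, C.W. and Hol, C.W.J. (2006). Matrix sum-of-squares relaxations for robust semi-definite programs. *Math. Program.*, 107.
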